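# Sharp Worst-Case Cramér–Rao Bounds on Nonpositively Curved Symmetric Spaces: The Cost of Equivariance and of Unbiasedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least worst-case risk that is compatible with a given amount of Fisher information on a homogeneous space $G/H$. Information is measured by the largest trace $I$ of the *Fisher Information Metric (FIM)*, and the optimum is taken over all regular models and all estimators. When $H$ is compact and a closed amenable subgroup of $G$ acts transitively, the optimum is given by an eigenvalue formula and is attained for every $I>0$. If $G$ is also unimodular, requiring equivariance costs exactly $4\lambda_0$ of additional information, where $\lambda_0$ is the bottom of the Laplace spectrum. This cost is the same for every continuous, proper, invariant loss that vanishes exactly at the true parameter.

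On non-flat, simply connected symmetric spaces of nonpositive curvature, we also solve the problem for unbiased estimators under squared-distance loss. Their least worst-case variance has order $I^{-1}+I^{-2}$. Thus the inverse-information law of the classical *Cramér–Rao Bound (CRB)* has the wrong exponent when information is scarce. We find the exact coefficient of $I^{-2}$ in rank one, and bounds that match up to absolute constants for covariance matrices of any size.

**Index Terms.** Cramér–Rao bound, symmetric spaces, equivariance, covariance estimation

## I. Introduction

Orientations, poses and covariance matrices are estimated throughout signal processing, and each of them is a point of a homogeneous space. Sensors and experiments for such parameters are usually compared through the FIM. This practice rests on a Euclidean fact. If a model on $\mathbb R^n$ has an FIM of trace at most $I$, then the worst-case mean-square error is at least $n^2/I$, and Gaussian noise gives equality. The same number is the sharp limit for arbitrary estimators, for unbiased estimators, and for translation-equivariant models and estimators.

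Intrinsic CRBs were developed for manifolds in [2]–[4] and for Lie groups in [5]. Khan and Chirikjian [1] formulated a group-theoretic CRB for homogeneous spaces, with covariance matrices as one of their motivating examples. The exact forms of these inequalities contain expectations of the error of the estimator being bounded. Formulas involving only the FIM are usually obtained by expanding for small errors. This leaves open the question that the CRB answers in a vector space: *what accuracy does a given FIM allow?*

Bayesian bounds apply to biased estimators and have been extended to manifolds [6]–[8]. They have been optimized within particular families [9] and strengthened [10], and an asymptotic efficiency theory on manifolds is developed in [11]. Eigenvalue problems arise in the choice of an unfavorable prior [9], [12]. The closest precedents for our formulation optimize over the experiment itself. Farokhi and Sandberg [13] minimize Fisher information for additive noise in Euclidean space. Hayashi [14] optimizes covariant quantum estimation under an energy constraint, obtaining Mathieu eigenvalues on $U(1)$, $SU(2)$ and $SO(3)$.

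The groups in those examples are amenable, so the Hunt–Stein theorem [15] permits a restriction to equivariant estimators. The general linear group is not amenable, and James and Stein [16] showed that the restriction increases the risk of covariance estimation. We show that on such spaces the Euclidean limit splits into three different limits, and we determine each of them. Our contributions are as follows.

1. For $H$ compact and $G$ containing a closed amenable transitive subgroup, we find the sharp worst-case bound for arbitrary estimators and a model that attains it (Theorem 1). We also treat a prescribed invariant FIM in place of its trace (Corollary 2).
2. If $G$ is also unimodular, we prove that the sharp equivariant bound is the same function of $I$, translated by $4\lambda_0$ (Corollary 1).
3. On non-flat, simply connected symmetric spaces of nonpositive curvature, we show that the sharp mean-square bound is asymptotic to $\nu^2/I$ as $I\to0$, where $\nu$ is the pseudo-dimension. On Hermitian positive definite matrices it equals $n^2/I$ for every $I$ (Theorem 2).
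4. On the same class of spaces, we find the sharp worst-case variance of unbiased estimators and prove that it has order $I^{-1}+I^{-2}$ (Theorem 3). We obtain its asymptotic constant in rank one (Theorem 4) and its dependence on dimension for covariance matrices (Corollary 3).

For example, on $n$-dimensional hyperbolic space of curvature $-1$, the least worst-case mean-square errors behave as follows when $I\to0$.

| Class | Least worst-case mean-square error |
|---|---|
| Arbitrary | $\sim 9/I$ |
| Unbiased | $\sim C_*(n-1)^2/I^2$, with $C_*\approx336$ |
| Equivariant | $\infty$ as soon as $I\le (n-1)^2$ |

Throughout, *sharp* means that no larger bound holds for all models with the stated information. An individual model may have a larger risk.

*Organization of the Article:* Section II states the problem. Section III translates between statistical models and functions on the parameter space. Section IV presents the bounds, Section V applies them, and Section VI concludes. Two longer proofs are given in the appendices.

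*Notation:* Integrals without a displayed measure are taken over the parameter space with its Riemannian volume, and $\|\cdot\|$ is the $L^2$ norm. The Sobolev space of functions with $v,\nabla v\in L^2$ is $W^{1,2}$. We write $\Delta=\operatorname{div}\nabla$, and $\lambda_{\min}$ for the lowest eigenvalue of an operator. The relation $\asymp$ denotes two-sided bounds whose constants depend only on the space, unless stated otherwise.

## II. Preliminaries

### A. Problem Formulation

Let $G$ be a Lie group and $H$ a compact subgroup. Suppose that $\Theta=G/H$ is connected, has dimension $n\ge1$, and carries a $G$-invariant Riemannian metric with distance $d$. Put $o=eH$.

A *procedure* consists of a model and a measurable estimator $\hat\theta:\mathcal X\to\Theta$. The model is a jointly measurable family of probability densities $f(x|\theta)$ on a $\sigma$-finite space $(\mathcal X,\mu)$. We require it to be *regular*, meaning that $\sqrt{f(x|\cdot)}$ is $C^1$ for each $x$. Its FIM is

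$$F_\theta(V,V)=4\int_{\mathcal X}\big(V\sqrt f\,\big)^2d\mu ,\qquad V\in T_\theta\Theta .$$

For positive densities, this is the usual $\mathbb E_\theta[(V\log f)^2]$. Randomized estimators are covered by adjoining the randomization to $x$.

A *loss* is a continuous $G$-invariant function $L:\Theta\times\Theta\to[0,\infty)$ that vanishes exactly on the diagonal and is *proper*, meaning that $L(\cdot,o)$ has compact sublevel sets. The main example is $L=d^2$. The *information* and the *risk* of a procedure are

$$\sup_\theta\operatorname{tr}F_\theta\qquad\text{and}\qquad \sup_\theta\mathbb E_\theta L(\theta,\hat\theta).$$

Let $\mathcal R(I)$ be the infimum of the risk over all procedures with information at most $I$.

A procedure is *equivariant* if $G$ acts measurably on $\mathcal X$, the laws of the observation satisfy $P_{g\theta}=g_*P_\theta$, and $\hat\theta(gx)=g\hat\theta(x)$. Restricting to these procedures defines $\mathcal R_{\rm eq}(I)$. An infimum over the empty set is $\infty$.

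### B. Some Concrete Examples

Our attainment results use the following hypothesis.

**(A)** *A closed amenable subgroup $S\subseteq G$ acts transitively on $\Theta$.*

*Example 1 (Directions and Poses).* Compact groups, solvable groups and $SE(k)$ are amenable. Hence (A) holds with $S=G$ for spheres, Grassmannians, rotations, and poses modulo a compact symmetry group.

*Example 2 (Covariance Matrices).* The general linear group acts on real or complex positive definite matrices by congruence. It is unimodular, and it is not amenable for matrices of size at least two. The triangular matrices with positive diagonal form a solvable subgroup, which is transitive by Cholesky factorization. Thus (A) holds.

### C. A Variational Problem

For $v\in W^{1,2}$, define

$$D(v)=4\int|\nabla v|^2,\qquad I_0=\inf_{\|v\|=1}D(v)=4\lambda_0 .$$

Since $\Theta$ is complete, $C_c^\infty$ is dense in $W^{1,2}$. We will often use the standard convexity inequality

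$$v=\Big(\int u_x^2\,d\mu(x)\Big)^{1/2}\quad\Longrightarrow\quad D(v)\le\int D(u_x)\,d\mu(x). \tag{1}$$

It follows by applying the Cauchy–Schwarz inequality to $\nabla v^2=2\int u_x\nabla u_x\,d\mu$. In particular, it applies to *mixtures* $v=(\sum t_iv_i^2)^{1/2}$, where $t_i\ge0$ and $\sum t_i=1$, and to the averaging of $v^2$ over $H$.

Define

$$\Lambda(J)=\inf\Big\{\int L(\cdot,o)\,v^2:\ \|v\|=1,\ D(v)\le J\Big\}. \tag{2}$$

**Lemma 1 (Ground States).** *The function $\Lambda$ is finite and continuous on $(I_0,\infty)$, where*

$$\Lambda(J)=\max_{t>0}\big\{\lambda_{\min}\big(-4t\Delta+L(\cdot,o)\big)-tJ\big\}. \tag{3}$$

*For these $J$, a positive, $H$-invariant, $C^1$ function attains (2). If $\Theta$ is noncompact, then $\Lambda(J)=\infty$ for $J\le I_0$.*

*Proof.* The function $\Lambda$ is nonincreasing, and it is convex by (1). Compactly supported test functions show that it is finite on $(I_0,\infty)$, hence continuous there. Properness of $L$ and Rellich's theorem give a minimizer $v\ge0$. In particular, $\Lambda(J)>0$.

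Let $-t$ be a subgradient at $J$. Functions concentrated near $o$ show that $\Lambda(J')\to0$ as $J'\to\infty$, so $t>0$. Every unit vector $u$ satisfies

$$\int L(\cdot,o)u^2+tD(u)\ge\Lambda(J)+tJ,$$

with equality at $v$. Thus $v$ is the ground state of $-4t\Delta+L(\cdot,o)$, and this $t$ gives equality in (3). Testing with $v$ shows that no other $t$ gives a larger value. The ground state is positive, unique and $C^1$ by elliptic theory. Uniqueness makes it $H$-invariant.

Finally, suppose that a unit vector $v\ge0$ has $D(v)=I_0$. It is then the unique ground state of $-\Delta$, so it is $G$-invariant and constant. This is impossible on a noncompact homogeneous space, whose volume is infinite. ∎

### D. Transitive Subgroups

Let $S\subseteq G$ be closed and transitive. Normalize its left Haar measure $ds$ so that $s\mapsto so$ carries it to the Riemannian volume. Inversion carries $ds$ to a right Haar measure, which we write as $\chi(so)\,ds$. The density is a positive character of $S$. It is trivial on the compact stabilizer, so $\chi$ is a smooth function on $\Theta$.

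For every $S$-invariant kernel $k\ge0$, the identity $k(o,so)=k(s^{-1}o,o)$ gives

$$\int k(o,y)\,dy=\int k(\theta,o)\chi(\theta)\,d\theta . \tag{4}$$

The vector field $\tau=\nabla\log\chi$ is $S$-invariant and has constant length. The next lemma is a form of the known relation between amenability and the spectrum [17]. We include its proof.

**Lemma 2.** *Every $S$-invariant vector field $X$ satisfies $\operatorname{div}X=-\langle\tau,X\rangle$. For $v\in W^{1,2}$,*

$$4\int|\nabla(v\chi^{-1/2})|^2\chi=\int|2\nabla v-v\tau|^2=D(v)-|\tau|^2\|v\|^2 . \tag{5}$$

*If $S$ is amenable, then $|\tau|^2=I_0$.*

*Proof.* The field $X$ lifts to a left-invariant field on $S$, whose flow preserves right Haar measure. Hence $\operatorname{div}(\chi X)=0$, which is the first assertion. In particular, $\operatorname{div}\tau=-|\tau|^2$. Expanding the square and integrating by parts gives (5), and so $|\tau|^2\le I_0$.

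Suppose that $S$ is amenable, and let $\Pi$ be its left regular representation. There are unit vectors $u_j\in C_c(S)$ such that $\|\Pi(s)u_j-u_j\|\to0$ uniformly on compact sets [18, App. G]. Choose a left-$(S\cap H)$-invariant function $\phi\in C_c^\infty(S)$ of integral one, and set $u_j'=\Pi(\phi)u_j$. Then $\|u_j'\|\to1$. For $Y$ in the Lie algebra of $S$, we have $d\Pi(Y)u_j'=\Pi(\phi_Y)u_j$, where $\phi_Y$ is a derivative of $\phi$ with integral zero. Therefore $\|d\Pi(Y)u_j'\|\to0$.

Put $v_j(so)=u_j'(s^{-1})\chi(so)^{1/2}$, so that $\|v_j\|=\|u_j'\|$. For $v_j$, the left side of (5) equals $4\sum_i\|d\Pi(Y_i)u_j'\|^2$, where the $Y_i$ project to an orthonormal basis of $T_o\Theta$. This tends to zero, so $I_0\le|\tau|^2$. ∎

## III. The FIM as an Energy

We first associate a single function on $\Theta$ with an arbitrary procedure. The energy calculation is the one underlying the van Trees inequality [6].

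**Lemma 3 (From Procedures to Functions).** *Let $S\subseteq G$ be closed and transitive, and consider a procedure with information at most $I$. For every $\varepsilon>0$, there are unit vectors $\psi\in C_c^\infty$ and $v\in W^{1,2}$ such that $D(v)\le I+I_0+\varepsilon$ and*

$$\int k(\cdot,o)v^2=\int\mathbb E_\theta\big[k(\theta,\hat\theta)\big]\,\psi(\theta)^2d\theta \tag{6}$$

*for every $S$-invariant kernel $k\ge0$.*

*Proof.* Choose $\psi$ with $D(\psi)\le I_0+\varepsilon$, and put $u_x=\psi\sqrt{f(x|\cdot)}$. Then

$$\int D(u_x)\,d\mu=D(\psi)+\int\psi^2\operatorname{tr}F+2\iint\langle\nabla\psi^2,\nabla f\rangle\,d\theta\,d\mu .$$

The last integrand is absolutely integrable by the Cauchy–Schwarz inequality. Integration by parts in $\theta$ turns its integral into $-\iint f\,\Delta\psi^2=-\int\Delta\psi^2=0$.

Choose $s_x\in S$ measurably with $s_xo=\hat\theta(x)$, and define

$$v(\theta)^2=\int u_x(s_x\theta)^2\,d\mu(x). \tag{7}$$

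Each $s_x$ is an isometry, so (1) gives the energy bound. A change of variables gives (6), and the choice $k=1$ gives $\|v\|=1$. ∎

The converse construction loses nothing when $S$ is amenable.

**Lemma 4 (From Functions to Procedures).** *Let $S\subseteq G$ be closed and transitive. Let $v\ge0$ be a $C^1$ unit vector in $W^{1,2}$ that is invariant under $S\cap H$. On $\mathcal X=\Theta$, define*

$$f(y|\theta)=\frac{v(s^{-1}\theta)^2}{\chi(s^{-1}\theta)}\quad(y=so),\qquad\hat\theta(y)=y. \tag{8}$$

*This is an $S$-equivariant procedure. For every $\theta$ and every $S$-invariant kernel $k\ge0$,*

$$\operatorname{tr}F_\theta=D(v)-|\tau|^2,\qquad\mathbb E_\theta\, k(\theta,\hat\theta)=\int k(\cdot,o)v^2 .$$

*Proof.* The kernel $f$ is well defined and $S$-invariant, and $f(o|\theta)=v(\theta)^2/\chi(\theta)$. Applying (4) to $kf$ gives the expectation formula, including the normalization of $f$. Applying (4) to $4|\nabla_\theta\sqrt f|^2$ and using (5) gives the information. ∎

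By linearity, both lemmas extend to signed and vector-valued kernels whenever the integrals converge absolutely.

## IV. Sharp Cramér–Rao Bounds

### A. The Bound on Homogeneous Spaces

**Theorem 1 (Sharp Worst-Case CRB).** *In the setting of Section II-A, let $I>0$.*

1. *Every procedure with information at most $I$ has risk at least*
$$\Lambda(I+I_0)=\max_{t>0}\big\{\lambda_{\min}\big(-4t\Delta+L(\cdot,o)\big)-t(I+I_0)\big\}.$$
2. *Under (A), some procedure attains this bound. Hence $\mathcal R(I)=\Lambda(I+I_0)$.*
3. *If $G$ is unimodular, then $\mathcal R_{\rm eq}(I)=\Lambda(I)$. This value is attained when $I>I_0$ and is infinite otherwise.*

*Proof.* For part 1, apply Lemma 3 with $S=G$ and $k=L$. The risk is at least $\Lambda(I+I_0+\varepsilon)$, and we let $\varepsilon\to0$.

For part 2, apply Lemma 4 to the amenable subgroup and to the minimizer for $\Lambda(I+I_0)$. The resulting information is at most $I+I_0-|\tau|^2=I$.

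For part 3, note that $\chi=1$ when $S=G$ is unimodular. Lemma 4 therefore attains $\Lambda(I)$ when $I>I_0$. Conversely, consider an equivariant procedure and the three families of measures

$$f\,d\mu,\qquad L(\theta,\hat\theta)f\,d\mu,\qquad4|\nabla\sqrt f|^2d\mu .$$

Each satisfies $m_{g\theta}=g_*m_\theta$. To see this for the third, fix $g$ and write $P_{g\theta}=g_*P_\theta$ in terms of densities with respect to $\mu+g_*\mu$. By continuity in $\theta$, the identity holds for all $\theta$ outside a single null set. We may then take square roots and differentiate.

Fix a probability density $w$ on $\Theta$. By right invariance of Haar measure, each family satisfies

$$\iint w(\hat\theta(x))\,dm_\theta(x)\,d\theta=\int_{\mathcal X}\int_Gw(g\hat\theta(x))\,dg\,dm_o(x)=m_o(\mathcal X).$$

Now use $u_x=\sqrt{w(\hat\theta(x))f(x|\cdot)}$ in (7). We obtain a unit vector with $D(v)\le\operatorname{tr}F_o\le I$ and $\int L(\cdot,o)v^2=\mathbb E_oL(o,\hat\theta)$. The risk is thus at least $\Lambda(I)$. If $0<I\le I_0$, then $\Theta$ is noncompact and Lemma 1 gives $\Lambda(I)=\infty$. ∎

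**Corollary 1 (Exact Cost of Equivariance).** *If $G$ is unimodular and (A) holds, then for every loss and every $I>0$,*

$$\mathcal R_{\rm eq}(I+4\lambda_0)=\mathcal R(I). \tag{9}$$

The loss and the target accuracy do not affect the cost in (9). If $G$ itself is amenable and unimodular, then $I_0=0$ by Lemma 2, in agreement with the Hunt–Stein theorem.

Varying the metric in Theorem 1 allows us to prescribe the whole FIM.

**Corollary 2 (Prescribed FIM).** *Assume (A), and let $F^0$ be an $S$-invariant positive definite tensor field. The infimum of the risk over procedures with $F_\theta\preccurlyeq F^0_\theta$ for all $\theta$ is*

$$\sup_{\mathsf g}\ \Lambda_{\mathsf g}\big(\operatorname{tr}_{\mathsf g}F^0+4\lambda_0(\mathsf g)\big). \tag{10}$$

*Here $\mathsf g$ ranges over the $S$-invariant Riemannian metrics, and the loss is held fixed.*

*Proof.* Call the supremum $r^*$. Theorem 1, applied with $G=S$, shows that it is a lower bound. With $\mathsf g=F^0$ and $I=1/2$, the theorem also supplies a procedure of finite risk with $F\preccurlyeq F^0/2$. In particular, $r^*<\infty$.

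Let $\mathcal C$ consist of the pairs $(F,r)$, with $F$ an $S$-invariant symmetric tensor, for which some procedure has FIM at most $F$ and risk at most $r$. This set is upward closed. It is convex, because we may choose between two procedures at random and record the choice.

If $(F^0,r^*)$ were outside its closure, separation would give an invariant $P\succcurlyeq0$ and $c\ge0$ such that

$$\inf_{\mathcal C}\{\operatorname{tr}(PF)+cr\}>\operatorname{tr}(PF^0)+cr^* .$$

The inequality persists after a small positive definite perturbation of $P$. Theorem 1 with $\mathsf g=P^{-1}$ then gives a pair in $\mathcal C$ with $\operatorname{tr}(PF)\le\operatorname{tr}(PF^0)$ and $r\le r^*$, a contradiction.

Hence $(F^0,r^*)$ is a limit of points of $\mathcal C$. Mixing these with the procedure from the first paragraph, using a weight that tends to zero, enforces $F\preccurlyeq F^0$ while the risk bound tends to $r^*$. ∎

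### B. The Bound on Symmetric Spaces

For the rest of Section IV and in the appendices, we take $L=d^2$ and make the following assumption.

**(B)** *$\Theta=G/H$ is the product of a nontrivial Riemannian symmetric space of noncompact type and a Euclidean space, possibly a point. The group $G$ is connected and reductive, and $H$ is maximal compact.*

We recall the standard structure [19]. Let $\mathfrak a\subseteq T_o\Theta$ be a maximal flat subspace. Its dimension is the *rank*. Let $\mathfrak a^+$ be an open Weyl chamber, and let $\alpha$ range over the positive roots, with multiplicities $m_\alpha$. We identify $\mathfrak a$ with its dual and set $\rho=\frac12\sum m_\alpha\alpha$. The *pseudo-dimension* [20] is

$$\nu=\dim\mathfrak a+2\,\#\{\text{positive indivisible roots}\}.$$

The group $G$ is unimodular. Its Iwasawa subgroup $S=N\exp\mathfrak a$ is solvable and simply transitive, so (A) holds. For $X\in T_o\Theta$, let $X^S$ be the corresponding $S$-invariant vector field. Define $A(\theta)\in\mathfrak a$ by $\theta\in N\exp(A(\theta))o$. Then

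$$\nabla\langle\zeta,A\rangle=\zeta^S\quad(\zeta\in\mathfrak a),\qquad\chi=e^{2\rho(A)},\qquad\tau=2\rho^S,\qquad I_0=4|\rho|^2 .$$

Define $a(\theta)\in\overline{\mathfrak a^+}$ by $\theta\in H\exp(a(\theta))o$, and put $r(\theta)=d(\theta,o)=|a(\theta)|$. The Hessian of $r^2/2$ has eigenvalues $1$ and $\alpha(a)\coth\alpha(a)$, with multiplicities $\dim\mathfrak a$ and $m_\alpha$. Consequently,

$$\max\{n,2\rho(a)\}\le\Delta(r^2/2)\le n+2\rho(a). \tag{11}$$

**Theorem 2 (Explicit Bounds).** *Assume (B) and $L=d^2$.*

1. *We have $\lim_{I\to0}I\,\mathcal R(I)=\nu^2$.*
2. *If the root system is reduced and every $m_\alpha\le2$, then $n^2/I\le\mathcal R(I)\le\nu^2/I$ for all $I>0$.*
3. *If the root system is reduced and every $m_\alpha=2$, then $\mathcal R(I)=n^2/I$ for $I>0$, and $\mathcal R_{\rm eq}(I)=n^2/(I-I_0)$ for $I>I_0$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The optimal model (8) reweights the optimal equivariant model by $\chi(y)/\chi(\theta)$, which moves the estimate toward a fixed direction at infinity. The risk is unchanged, while the information falls by $I_0$. The choice of such a direction also underlies the triangular estimator of [16] and Yu's proof of property A for trees [21].

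### C. The Bound for Unbiased Estimators

An estimator is *unbiased* if $\mathbb E_\theta[\log_\theta\hat\theta]=0$ for every $\theta$. On a symmetric space, the Riemannian logarithm agrees with the group-theoretic error of [1] for the Cartan decomposition. The risk of an unbiased estimator is therefore its worst-case variance in the sense of [1]. Let $\mathcal R_{\rm u}(I)$ be the infimum of this risk over unbiased procedures with information at most $I$.

Put $\eta(\theta)=\log_\theta o=-\nabla(r^2/2)$. Its components in the $S$-invariant frame are

$$\boldsymbol\eta(so)=\log_o(s^{-1}o)\in T_o\Theta .$$

The map $\boldsymbol\eta:\Theta\to T_o\Theta$ is a diffeomorphism, and $|\boldsymbol\eta|=r$. Call a unit vector $v\in W^{1,2}$ *admissible* if $rv\in L^2$, and define

$$\mathcal E(v)=D(v)-I_0=\int|2\nabla v-v\tau|^2,\qquad b(v)=\int\boldsymbol\eta\,v^2,\qquad R(v)=\int r^2v^2 .$$

Whenever Lemma 4 applies, these are the information, bias and risk of (8). Under mixtures, $\mathcal E$ is convex, while $b$ and $R$ are affine. Integration by parts gives

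$$\int\langle2\nabla v-v\tau,\eta\rangle v=\int\Delta(r^2/2)\,v^2-2\langle\rho,b(v)\rangle . \tag{12}$$

All terms are integrable by (11), so cutoff functions justify the identity.

We will cancel a bias by mixing in a large error that occurs rarely. The next lemma supplies these errors. Its second part uses exponential tilts of Riemannian Gaussians [22].

**Lemma 5 (Prescribing the Bias).**

1. *There is a constant $C$ such that every $b\in T_o\Theta$ equals $b(v)$ for some admissible $v$ with $\mathcal E(v)\le C$ and $R(v)\le C(1+|b|^2)$.*
2. *For $\sigma>0$ and $\zeta\in\mathfrak a$, let $v^2\propto\exp(-r^2/(2\sigma)+\langle2\rho-\zeta,A\rangle)$. Then*
$$b(v)=\sigma\zeta,\qquad R(v)=\sigma^2M^2,\qquad\mathcal E(v)=M^2-|\zeta|^2,$$
*where $0\le M\le\sqrt{I_0}+|\zeta|+\sqrt{n/\sigma}$.*

*Proof.* The invariant frame has bounded covariant derivative, and the Hessian of $r^2$ is $O(1+r)$. Thus the derivative of $\boldsymbol\eta$ is $O(1+r)$.

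Let $e_i$ be an orthonormal basis of $T_o\Theta$, and put $K=\max\{1,2\sqrt n\,|b|\}$. There is a radius $r_0>0$, independent of $K$, such that $|\boldsymbol\eta\mp Ke_i|\le K/(2\sqrt n)$ on the ball of radius $r_0$ around $\boldsymbol\eta^{-1}(\pm Ke_i)$. Translate one fixed unit bump function into these $2n$ balls, obtaining $v_i^\pm$. For every unit vector $c\in T_o\Theta$,

$$\max_{i,\pm}\langle c,b(v_i^\pm)\rangle\ge\frac K{\sqrt n}-\frac K{2\sqrt n}\ge|b| .$$

Hence $b$ lies in the convex hull of the $b(v_i^\pm)$. The corresponding mixture proves part 1.

In part 2, the function $v$ is admissible because $|A|\le r$ and volume grows at most exponentially. It satisfies

$$2\nabla v-v\tau=v(\eta/\sigma-\zeta^S).$$

By Lemma 2, the left side is orthogonal in $L^2$ to $vX^S$ for every $X$. This gives $b(v)=\sigma\zeta$. Define $M=\sqrt{R(v)}/\sigma$. Taking squared norms gives the formula for $\mathcal E(v)$. Finally, (11) and (12) imply

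$$M^2-|\zeta|^2\le n/\sigma+2|\rho|M+2|\rho||\zeta| .$$

Thus $(M-|\rho|)^2\le(|\zeta|+|\rho|)^2+n/\sigma$, which gives the bound on $M$. ∎

**Theorem 3 (Sharp CRB for Unbiased Estimators).** *Assume (B) and $L=d^2$. For every $I>0$,*

$$\mathcal R_{\rm u}(I)=\max_{t>0,\ c\in T_o\Theta}\Big\{\lambda_{\min}\big(-4t\Delta+r^2+\langle c,\boldsymbol\eta\rangle\big)-t(I+I_0)\Big\}, \tag{13}$$

*and an unbiased procedure attains this value. Moreover, uniformly over $I>0$,*

$$\mathcal R_{\rm u}(I)\asymp\frac1I+\frac1{I^2}. \tag{14}$$

*Proof.* *Step 1: the exact formula.* Define the convex function

$$\Gamma(I,b)=\inf\{R(v):\ \mathcal E(v)\le I,\ b(v)=b\}.$$

Let $v_0$ be the minimizer for $\Lambda(I/2+I_0)=\mathcal R(I/2)$. Put $\varepsilon=\min\{1,I/(2C)\}$, with $C$ from Lemma 5. Part 1 of that lemma gives $v_1$ such that

$$\varepsilon\,b(v_1)=b-(1-\varepsilon)b(v_0).$$

The mixture with weights $1-\varepsilon$ and $\varepsilon$ shows that $\Gamma$ is finite on $(0,\infty)\times T_o\Theta$, and hence continuous there. Since $|b(v_0)|^2\le R(v_0)$, it also gives

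$$\Gamma(I,0)\le(1+C/\varepsilon)\,\mathcal R(I/2)+C\varepsilon . \tag{15}$$

Given an unbiased procedure of finite risk, apply (6) to $d^2$ and to the frame components of $\log_\theta y$. We obtain $v$ with $b(v)=0$, with $R(v)$ at most the risk, and with $\mathcal E(v)$ exceeding $I$ by as little as we please. Continuity gives $\mathcal R_{\rm u}(I)\ge\Gamma(I,0)$.

Rellich's theorem gives a minimizer $v\ge0$ for $\Gamma(I,0)$. The bias constraint passes to the limit because $|\boldsymbol\eta|=r$ and the second moments are bounded. Let $(-t,-c)$ be a subgradient of $\Gamma$ at $(I,0)$. Then $t\ge0$, and $v$ minimizes $R+t\mathcal E+\langle c,b\rangle$, with minimum $\Gamma(I,0)+tI$.

If $t=0$, then $v^2$ would be supported at the single point minimizing $|\boldsymbol\eta|^2+\langle c,\boldsymbol\eta\rangle$, which is impossible. Thus $t>0$, and $v$ is the smooth positive ground state of the operator in (13). Lemma 4 turns it into an unbiased procedure with risk $\Gamma(I,0)$. Testing the other operators in (13) with $v$ shows that $(t,c)$ is a maximizer.

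*Step 2: the upper bound in (14).* For small $I$, use (15) and Theorem 2. For $I\ge4I_0$, use part 2 of Lemma 5 with $\zeta=0$ and $\sigma=4n/I$. Then $M^2\le I$, so

$$\mathcal R_{\rm u}(I)\le16n^2/I\qquad(I\ge4I_0). \tag{16}$$

Monotonicity covers the remaining compact range of $I$.

*Step 3: the lower bound.* Apply the Cauchy–Schwarz inequality to (12) for the minimizer $v$. Together with (11), this gives an averaged form of the intrinsic CRB of [2]–[4]:

$$\sqrt{I\,\mathcal R_{\rm u}(I)}\ge\max\Big\{n,\ \int2\rho(a)\,v^2\Big\}. \tag{17}$$

Averaging $v^2$ over $H$ preserves the last integral and does not increase $\mathcal E$. By Lemma 6 in Appendix A, there is then a constant $c_1>0$ such that $\rho(a)\ge c_1I^{-1/2}$ on a set carrying at least half of the mass. Substitution in (17) proves (14). ∎

The proof explains the exponent. With information $I$, errors of size $I^{-1/2}$ are unavoidable. To use so little information, the optimal model aligns these errors toward infinity, creating a bias of the same size. Our correction uses information of order one when it occurs, so it can occur only with probability of order $I$. It therefore has size $I^{-3/2}$ and contributes $I^{-2}$ to the variance. In rank one, an optimized version of this construction is asymptotically exact.

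**Theorem 4 (The Constant in Rank One).** *Assume (B), $L=d^2$ and $\dim\mathfrak a=1$. Let $-z_1=-2.338\ldots$ be the first zero of the Airy function, and let $\varphi=(1+\sqrt5)/2$. Then*

$$\lim_{I\to0}I^2\,\mathcal R_{\rm u}(I)=C_*I_0,\qquad C_*=\frac{64}{27}\,z_1^3\varphi^5\approx336 .$$

*Proof.* See Appendix B. ∎

## V. Applications

### A. Covariance Estimation in High Dimension

Consider $p\times p$ positive definite matrices, with $p\ge2$. Set $\beta=1$ in the real case and $\beta=2$ in the complex case. Use the affine-invariant metric $\operatorname{tr}(\theta^{-1}V\theta^{-1}V)$. The vector $a$ consists of the ordered log-eigenvalues, and the positive roots are $(a_i-a_j)/2$ for $i<j$, each with multiplicity $\beta$. Therefore

$$n=p+\frac{\beta p(p-1)}2,\qquad\nu=p^2,\qquad\rho_i=\frac\beta4(p+1-2i),\qquad I_0=\frac{\beta^2p(p^2-1)}{12}.$$

**Corollary 3 (Dimension-Uniform Bounds).** *On these spaces, with $L=d^2$, for every $p\ge2$ and $I>0$,*

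$$\frac{n^2}I\max\Big\{1,\frac{I_0}{9I}\Big\}\le\mathcal R_{\rm u}(I)\le\frac{16n^2}I\Big(1+\frac{81I_0}I\Big).$$

*Proof.* Let $v$ be the $H$-averaged minimizer from Step 3 above. Let $\tilde v$ be its transplant to $T_o\Theta$, defined in Appendix A. By (21), we have $4\|\nabla\tilde v\|^2\le I$.

On symmetric or Hermitian matrices, the weighted eigenvalue sum $\rho(a)$ is convex and $|\rho|$-Lipschitz. Its distributional Laplacian is thus a nonnegative measure. Where the eigenvalues are distinct, this measure has density $\sum m_\alpha\langle\alpha,\rho\rangle/\alpha(a)$. Integration by parts, followed by approximation and Fatou's lemma, gives

$$\int\sum_\alpha m_\alpha\frac{\langle\alpha,\rho\rangle}{\alpha(a)}\,v^2\le|\rho|\sqrt I .$$

We have $\sum m_\alpha\langle\alpha,\rho\rangle=2|\rho|^2$ and $\langle\alpha,\rho\rangle\le\beta(p-1)/4$. The Cauchy–Schwarz inequality therefore yields

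$$|\rho|\sqrt I\int2\rho(a)v^2\ge\Big(\sum_\alpha m_\alpha\sqrt{\langle\alpha,\rho\rangle}\Big)^2\ge\frac{16|\rho|^4}{\beta(p-1)}\ge\frac23n|\rho|^2 .$$

Now (17) gives the lower bound.

For the upper bound, (16) allows us to assume $I<4I_0$. Since $\nu\le2n$, Theorem 2 gives an $H$-invariant $v_0$ with $\mathcal E(v_0)\le I/2$ and $|b(v_0)|^2\le R(v_0)\le8n^2/I$. Conjugation by a diagonal sign matrix is an isometry that normalizes $S$ and preserves $v_0$. Hence $b(v_0)$ is diagonal, that is, it belongs to $\mathfrak a$.

Take $v_1$ from part 2 of Lemma 5, with

$$\varepsilon=\frac I{18I_0},\qquad\sigma=\frac{\sqrt8\,n}{\varepsilon\sqrt{II_0}},\qquad\zeta=-\frac{(1-\varepsilon)b(v_0)}{\varepsilon\sigma}.$$

Then $|\zeta|^2\le I_0$ and $n/\sigma\le I_0$, so $M^2\le9I_0$. The mixture with weights $1-\varepsilon$ and $\varepsilon$ has zero bias and $\mathcal E\le I$. Its risk is at most $8n^2/I+1296\,n^2I_0/I^2$. ∎

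A sample of $m$ centered Gaussian vectors, circular in the complex case, has information $I=\beta mn/2$. Using this relation as a unit of information, with $m$ any positive real number, the cost $I_0$ in (9) is exactly

$$\frac{p-1}3\ \text{ real samples},\qquad\text{or}\qquad\frac{p^2-1}{3p}\ \text{ complex samples}.$$

In the complex case, the three sharp bounds become

$$\mathcal R=\frac{p^2}m,\qquad\mathcal R_{\rm u}\asymp\frac{p^2}m+\frac{p^3}{m^2},\qquad\mathcal R_{\rm eq}=\frac{p^2}{m-(p^2-1)/(3p)} .$$

The middle relation has absolute constants and also holds in the real case. The last expression is replaced by $\infty$ when its denominator is nonpositive. The cost of equivariance is thus a leading-order effect when $m$ is comparable to $p$.

The first bound is attained by an explicit model. Let $Z$ be a Hermitian matrix whose orthonormal coordinates are independent $N(0,1/m)$ variables. Write the Cholesky factorizations $\theta=TT^*$ and $e^Z=CC^*$, and observe

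$$\hat\theta=T(C^*C)^{-1}T^* .$$

This is (8) with $v^2$ equal to the density of $e^Z$. By (21), its information is $mp^2$, and its mean-square error is $p^2/m$ at every $\theta$.

### B. Hyperbolic Parameters

For real hyperbolic space of curvature $-1$, we have $I_0=(n-1)^2$ and $\nu=3$. Theorems 1, 2 and 4 give the table in the introduction.

The condition $\operatorname{tr}F\le\kappa$ implies $F\preccurlyeq\kappa\langle\cdot,\cdot\rangle$. Thus this FIM constraint permits a worst-case error of at most $(9+o(1))/\kappa$ as $\kappa\to0$. For $n\ge10$, this is smaller than the Euclidean value $n/\kappa$. Under the same constraint, every unbiased estimator has worst-case variance at least a constant multiple of $\kappa^{-2}$.

### C. Pose Estimation from Landmarks

The landmark model of [1] has a right-invariant FIM on $SE(3)$ and a compact symmetry group $H$. After inversion, it defines a positive definite invariant FIM on $SE(3)/H$. Since $SE(3)$ is amenable and unimodular, Corollary 2 applies with $\lambda_0(\mathsf g)=0$. For each loss of Section II-A, formula (10) is the best worst-case bound valid for all models with at most this FIM. It requires neither unbiasedness nor concentration of the estimator.

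## VI. Conclusion

On non-flat, simply connected symmetric spaces of nonpositive curvature, the Euclidean CRB separates into three sharp worst-case bounds. With scarce information, arbitrary estimators obey an inverse-information law governed by the pseudo-dimension, whereas unbiased estimators obey an inverse-square law. Equivariant procedures need exactly $4\lambda_0$ more information than arbitrary procedures to reach the same risk.

Two questions remain open. We have not determined the asymptotic constant for unbiased estimation in higher rank. We have also not decided when the lower bound of Theorem 1 is sharp in the absence of a transitive amenable subgroup.

## Appendix A: Proof of Theorem 2

We use the following published facts. For $H$-invariant functions, the gradient is computed in $\mathfrak a$, and the volume is a constant multiple of $\delta(a)\,da$ on $\mathfrak a^+$, where $\delta=\prod\sinh^{m_\alpha}\alpha$. We absorb the constant into $da$. The radial part of $\Delta$ is [19], [23]

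$$\delta^{-1/2}\big(\Delta_{\mathfrak a}-|\rho|^2-U\big)\delta^{1/2},\qquad U=\sum_\alpha\frac{m_\alpha(m_\alpha+2m_{2\alpha}-2)|\alpha|^2}{4\sinh^2\alpha}. \tag{18}$$

Let $\Xi$ be the positive spherical function with spectral parameter zero, so that $-\Delta\Xi=|\rho|^2\Xi$. It is constant along the Euclidean factor. Let $\varpi$ be the product of the positive indivisible roots, which is a harmonic polynomial. By [24, Prop. 2.2.12],

$$\Xi(a)\asymp e^{-\rho(a)}\prod_{\alpha\text{ indivisible}}(1+\alpha(a)),\qquad\Xi(a)\sim c_0\,\varpi(a)e^{-\rho(a)}. \tag{19}$$

The first estimate holds throughout the chamber. The second holds, with $c_0>0$, as $\min_\alpha\alpha(a)\to\infty$.

For an $H$-invariant unit vector $v\in W^{1,2}$, put $h=v/\Xi$ and $w=\delta\,\Xi^2$. Then

$$\int_{\mathfrak a^+}h^2w=1,\qquad4\int_{\mathfrak a^+}|\nabla h|^2w\le\mathcal E(v). \tag{20}$$

For smooth compactly supported $v$, the second relation is an equality by integration by parts. Lower semicontinuity gives the general case.

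**Lemma 6 (Mass Near the Walls).** *Put $e_0=\rho/|\rho|$. There is a constant $C$ such that, for every $H$-invariant unit vector with $\mathcal E(v)\le I$ and every $\varepsilon>0$, the mass of $v^2$ outside $\{a\in\varepsilon I^{-1/2}e_0+\mathfrak a^+\}$ is at most $C\varepsilon$.*

*Proof.* By (19),

$$w\asymp\prod_\alpha(1-e^{-2\alpha})^{m_\alpha}\prod_{\alpha\text{ indivisible}}(1+\alpha)^2 .$$

Hence $w(a)\le C_1w(a+te_0)$ for all $t\ge0$. The chamber is a disjoint union of half-lines that start on its boundary and have direction $e_0$. On almost every such half-line, with $T=I^{-1/2}$,

$$h(t)^2\le\frac2T\int_t^{t+T}h^2+2T\int_t^{t+T}h'^2 .$$

Multiply by $w(t)$ and use the comparison of weights. Integrating over $0<t<\varepsilon T$ and over the half-lines, and using (20), bounds the mass by $C_1\varepsilon T(2/T+TI/2)=\frac52C_1\varepsilon$. ∎

*Proof of Theorem 2.* *Upper bounds.* For a unit vector $u\in C_c^\infty(\mathfrak a^+)$, put $v=\delta^{-1/2}u$. By (18),

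$$\mathcal E(v)=4\int_{\mathfrak a^+}\big(|\nabla u|^2+Uu^2\big),\qquad R(v)=\int_{\mathfrak a^+}|a|^2u^2 .$$

The product $4\|\nabla u\|^2\,\||a|u\|^2$ is invariant under norm-preserving dilations. It equals $\nu^2$ for the normalized function $\varpi(a)e^{-|a|^2/2}$, an eigenfunction of $-\Delta_{\mathfrak a}+|a|^2$ with eigenvalue $\nu$. This function vanishes on the walls, so compactly supported functions approach the same value.

Under dilation by $T\to\infty$, the gradient term scales as $T^{-2}$ and the contribution of $U$ is exponentially small. Therefore $\limsup_{I\to0}I\mathcal R(I)\le\nu^2$. Under the hypotheses of part 2, we have $U\le0$, so dilation gives $\mathcal R(I)\le\nu^2/I$ for every $I$.

*Lower bound in part 1.* Take a sequence $I\to0$ realizing the lower limit. Let $v$ be the $H$-invariant minimizer for $\mathcal R(I)$, and put $T=I^{-1/2}$. Define

$$w_T(a)=T^{-2\deg\varpi}w(Ta),\qquad h_T(a)=T^{\nu/2}h(Ta).$$

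With integrals now taken over $\mathfrak a^+$, we have

$$\int h_T^2w_T=1,\qquad4\int|\nabla h_T|^2w_T\le1,\qquad\int|a|^2h_T^2w_T=I\mathcal R(I).$$

By (19), $w_T$ converges locally uniformly in the open chamber to $w_\infty$, a positive multiple of $\varpi^2$. A subsequence of $h_T$ converges weakly in $W^{1,2}_{\rm loc}$ and strongly in $L^2_{\rm loc}$ to some $h_\infty$.

The bounded second moments prevent loss of mass at infinity, and Lemma 6 prevents it at the walls. Thus $\int h_\infty^2w_\infty=1$. Since $\operatorname{div}(w_\infty a)=\nu w_\infty$, integration by parts along rays gives

$$\nu=-2\int h_\infty\langle a,\nabla h_\infty\rangle w_\infty\le\Big(\liminf_{I\to0}I\mathcal R(I)\Big)^{1/2}.$$

On almost every ray, $\int h_\infty^2t^{\nu-1}dt<\infty$, so the boundary terms $h_\infty^2t^\nu$ vanish along suitable sequences at both ends. The last inequality uses Cauchy–Schwarz and lower semicontinuity.

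*Lower bound in part 2.* Suppose that the root system is reduced. Let $\delta_0$ and $U_0$ be obtained from $\delta$ and $U$ by replacing $\sinh\alpha$ with $\alpha$. The radial part of the Euclidean Laplacian on $T_o\Theta$ is $\delta_0^{-1/2}(\Delta_{\mathfrak a}-U_0)\delta_0^{1/2}$, and the Jacobian of $\exp_o$ is $\delta/\delta_0$.

For an $H$-invariant $v$, define its *transplant* by $\tilde v=(\delta/\delta_0)^{1/2}\,v\circ\exp_o$. Comparing the two radial operators gives

$$\mathcal E(v)=4\int_{T_o\Theta}\Big(|\nabla\tilde v|^2+(U-U_0)\tilde v^2\Big), \tag{21}$$

where

$$U-U_0=\sum_\alpha\frac{m_\alpha(2-m_\alpha)|\alpha|^2}4\Big(\frac1{\alpha^2}-\frac1{\sinh^2\alpha}\Big).$$

This potential is bounded and continuous across the walls. The operator identity therefore extends across them for smooth $v$, and (21) extends to $W^{1,2}$ by density.

If every $m_\alpha\le2$, the potential is nonnegative. The Euclidean uncertainty inequality then gives $\mathcal E(v)R(v)\ge n^2$, which proves part 2. In part 3 we have $\nu=n$, so the result follows from part 2 and (9). ∎

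## Appendix B: Proof of Theorem 4

In this appendix, $\rho$ denotes the positive number $|\rho|$, so that $I_0=4\rho^2$. The lowest Dirichlet eigenvalue of $-4\,d^2/dt^2+ct$ on $(0,\infty)$ is $z_1(2c)^{2/3}$. By scaling, its ground state has one third of its energy in the gradient term.

### Upper Bound

Approximating and dilating the Airy ground state, choose a unit vector $u\in C_c^\infty(0,\infty)$ such that $4\|u'\|^2=1$ and

$$B^2=\Big(\int_0^\infty tu^2\,dt\Big)^2$$

is arbitrarily close to $16z_1^3/27$. Dilate $u$ by $T$ and multiply by $\delta^{-1/2}$, as in Appendix A. This gives a radial function $v_0$ with

$$\mathcal E(v_0)=(1+o(1))T^{-2},\qquad|b(v_0)|\le BT,\qquad R(v_0)=O(T^2).$$

Its bias belongs to $\mathfrak a$. Indeed, $v_0^2\eta=\nabla\Phi$ for the compactly supported function $\Phi=\int_r^\infty t\,v_0(t)^2dt$. Lemma 2 then gives $\langle b(v_0),X\rangle=\langle\tau,X^S\rangle\int\Phi$ for every $X$.

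Take $v_1$ from part 2 of Lemma 5, with

$$\varepsilon=\frac1{\varphi^3I_0T^2},\qquad\sigma=\frac{BT}{\varepsilon\varphi\sqrt{I_0}},\qquad\zeta=-\frac{(1-\varepsilon)b(v_0)}{\varepsilon\sigma}.$$

Then $|\zeta|\le\varphi\sqrt{I_0}$, and $\sigma\to\infty$ as $T\to\infty$. The identities $1+\varphi=\varphi^2$ and $1+2\varphi=\varphi^3$ give

$$M\le\varphi^2\sqrt{I_0}+o(1),\qquad\mathcal E(v_1)\le\varphi^3I_0+o(1).$$

The mixture $v$ with weights $1-\varepsilon$ and $\varepsilon$ therefore satisfies

$$b(v)=0,\qquad\mathcal E(v)\le(2+o(1))T^{-2},\qquad R(v)\le(1+o(1))B^2\varphi^5I_0T^4 .$$

Since $\mathcal R_{\rm u}=\Gamma(\cdot,0)$, we obtain $\limsup I^2\mathcal R_{\rm u}(I)\le4B^2\varphi^5I_0$. Letting $B^2\to16z_1^3/27$ gives the required constant.

### Lower Bound

Let $e=\tau/|\tau|$ and $q=-\langle\nabla r,e\rangle\in[-1,1]$. Then

$$\operatorname{div}e=-2\rho,\qquad\Delta r\ge2\rho,\qquad\langle\eta,e\rangle=rq .$$

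In particular, $b(v)=0$ implies $\int rq\,v^2=0$.

Fix $0<\gamma<4\rho\varphi^{5/2}$ and $\ell=4/\rho$. For small $\kappa>0$, define

$$V(t)=\kappa^2t^2+\gamma\kappa t\quad(t\ge0),\qquad V(t)=0\quad(-\ell<t<0).$$

Let $\psi>0$ be the Dirichlet ground state of $-4\,d^2/dt^2+V$ on $(-\ell,\infty)$, and let $E>0$ be its eigenvalue. Widely spread test functions show that $E\to0$ as $\kappa\to0$. Since $V(t)\ge\gamma\kappa t$,

$$E\ge z_1(2\gamma\kappa)^{2/3}-\gamma\kappa\ell . \tag{22}$$

Put $y=-\psi'/\psi$ and $k=\rho+y$. The eigenvalue equation becomes

$$4y'=4y^2+E-V,\qquad\text{so that}\qquad2k^2-2k'=2\rho^2+4\rho y+\tfrac12(V-E). \tag{23}$$

We claim that, for sufficiently small $\kappa$,

$$k(t)>0\quad\text{and}\quad2k(t)^2-2k'(t)\ge\gamma\kappa t\qquad(t\ge0). \tag{24}$$

*Case 1: $V(t)<E$.* The function $\psi$ is concave on $[-\ell,t]$ and vanishes at $-\ell$. Hence $y(t)\ge-1/\ell=-\rho/4$, and $k(t)>0$. If $E\le2\rho^2/3$, then (23) gives

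$$2k^2-2k'\ge\rho^2-E/2\ge E>\gamma\kappa t .$$

*Case 2: $V(t)\ge E$.* Put $\omega=\frac12\sqrt{V(t)-E}$. On $[t,\infty)$, we have $\psi''\ge\omega^2\psi$ and $\psi\to0$. The maximum principle gives $\psi(t')\le\psi(t)e^{-\omega(t'-t)}$, so $y(t)\ge\omega$. Thus $k(t)>0$, and (23) implies

$$2k^2-2k'\ge\tfrac12\big(2\rho+\sqrt{V(t)-E}\big)^2 .$$

Elementary differentiation shows that

$$\max_{x\ge0}\big(\sqrt{2x}-\sqrt{x^2+x}\big)=\tfrac12\varphi^{-5/2},$$

with the maximum at $x=1/(2\varphi)$. Taking $x=\kappa t/\gamma$, we obtain

$$\sqrt{2\gamma\kappa t}\le\sqrt{V(t)-E}+\sqrt E+\tfrac12\gamma\varphi^{-5/2}.$$

By the choice of $\gamma$, the last two terms sum to at most $2\rho$ when $\kappa$ is small. This proves (24).

Now consider the vector field $Z=k(r)(\nabla r-e)$. It satisfies

$$\operatorname{div}Z=k'(1+q)+k(\Delta r+2\rho),\qquad|Z|^2=2k^2(1+q).$$

Because $Z$ is locally bounded and $n\ge2$, its distributional divergence has no point mass at $o$. For a unit vector $v\in C_c^\infty$, expanding $\int|2\nabla v+vZ|^2\ge0$ gives $D(v)\ge\int(2\operatorname{div}Z-|Z|^2)v^2$. Hence

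$$\mathcal E(v)+\int(\kappa^2r^2+\gamma\kappa rq)v^2\ge\int Q(r,q)\,v^2,$$

where

$$Q(r,q)=(2k'-2k^2)(1+q)+8\rho k-4\rho^2+\kappa^2r^2+\gamma\kappa rq .$$

By (24), $Q$ is nonincreasing in $q$. By (23), $Q(r,1)=4y'-4y^2+V=E$. Therefore

$$\mathcal E(v)+\kappa^2R(v)+\gamma\kappa\int rq\,v^2\ge E .$$

This inequality extends to all admissible $v$ by density. Applied to the unbiased minimizer, it gives $I+\kappa^2\mathcal R_{\rm u}(I)\ge E$.

Choose $\kappa$ so that $z_1(2\gamma\kappa)^{2/3}=3I/2$, that is, $\kappa^2=27I^3/(32z_1^3\gamma^2)$. Then (22) yields

$$\mathcal R_{\rm u}(I)\ge\frac{I/2-O(I^{3/2})}{\kappa^2}=(1-o(1))\frac{16z_1^3\gamma^2}{27I^2}.$$

Letting $\gamma^2\to16\rho^2\varphi^5=4I_0\varphi^5$ completes the proof. ∎
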